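# A Counting Proof of the Generalization Bound for Sequential Event Prediction with Association Rules

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper gives a short, self-contained proof of the large sample generalization bound of Rudin, Letham, Kogan and Madigan for the "adjusted confidence" algorithm. Deleting a training basket affects only the rules whose left-hand sides lie in that basket. An itemset of support $n$ is therefore affected by only $n$ deletions, each of which moves its scores by at most $1/n$. This count replaces the asymptotic analysis of binomial reciprocals in the original proof, and no general stability theorem is quoted. The resulting bound is also stronger: it has no remainder term and does not involve the probability of the rarest itemset. One argument covers sequential event prediction and classification, all parameter values, and every method of breaking ties.

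**Keywords:** association rules, sequence prediction, generalization bounds, algorithmic stability, double counting

## 1. Introduction

A shopper fills an online basket one item at a time, and after each item the store tries to guess the next. If past baskets containing flour and sugar usually contained eggs, the store can use the association rule *flour and sugar* $\to$ *eggs*. Such rules are easy to explain, but a rule seen only a few times may fit the past by accident. The question is how far the error on past baskets can fall below the error on future ones.

Rudin, Letham, Kogan and Madigan (2012, "RLKM") answered this question for an algorithm that ranks rules by their adjusted confidence. Their main guarantee, Theorem 3 of that paper, bounds the discrepancy by a quantity of order $\sqrt{1/m}$, where $m$ is the number of past baskets. That theorem, with its classification version, is the subject here. Their VC bound and small sample bounds are separate results and are not treated.

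The original proof follows the winning rules before and after a basket is deleted, and bounds the change in loss by reciprocals of their supports. It estimates the expected reciprocals using series expansions, a recursion for binomial central moments, and an asymptotic result of Rempala (2003). It then applies a stability theorem of Bousquet and Elisseeff (2002).

Two changes make that machinery unnecessary. First, the effect of a deletion is charged to the itemsets *in the deleted basket*, so that supports cancel when the charges are added. Second, stability is proved only for a loss that evaluates rules by the score used to select them. This loss depends on the values of two maxima, so the winning rules never have to be followed. The general loss is compared with it afterwards, on a single training set. The only probabilistic tools are symmetry, independence and Markov's inequality.

Section 2 describes the algorithm, Section 3 states the bounds, and Section 4 proves them. Section 5 discusses related work and the origins of the ideas used.

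## 2. The Adjusted Confidence Algorithm

Let $\mathcal X$ be a finite set of items. The training set $S=(z_1,\dots,z_m)$, $m\ge1$, consists of independent examples from a distribution $\mathcal D$. In sequential event prediction, an example is an ordered basket of distinct items. In classification, it is a basket with a label $y\in\{-1,1\}$. In both cases, $a\subseteq z$ means that the basket of $z$ contains the itemset $a$.

A rule $a\to b$ has an itemset $a$ on the left and an item or label $b$ on the right. Left-hand sides come from a fixed collection $A$. As in RLKM, the empty left-hand side is allowed, so $\varnothing\in A$. The *support* $\#a$ is the number of training examples containing $a$, and $\#(a\cup b)$ counts those among them that also have $b$. For $K\ge0$, the *adjusted confidence* is

$$f_{S,K}(a\to b):=\frac{\#(a\cup b)}{\#a+K},\qquad\text{with } 0/0:=0 .$$

The algorithm predicts the right-hand side of an applicable rule with the highest score. Ties may be broken in any way. If they are broken at random, the probabilities below include that randomness.

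## 3. Generalization

### 3.1 Notation for the Bounds

An example $z$ gives rise to $T_z$ prediction steps. At step $t$ there is a nonempty set $R^+_{z,t}$ of correct rules and a nonempty set $R^-_{z,t}$ of incorrect rules.

- *Classification.* There is one step. The correct rules are $a\to y$ and the incorrect rules are $a\to -y$, for $a\in A$ with $a\subseteq z$.
- *Sequential event prediction.* At step $t=0,1,\dots$, the left-hand side ranges over the members of $A$ contained in the first $t$ items of $z$. A correct rule predicts item $t+1$. An incorrect rule predicts an item that is not among the first $t+1$. Following RLKM, the last step is omitted when $z$ contains all of $\mathcal X$.

The proofs use two properties of these sets: they do not depend on $S$, and their left-hand sides are contained in $z$.

Let $r^\pm_{z,t}$ maximize $f_{S,K}$ over $R^\pm_{z,t}$. These rules are selected using $K$, but they are evaluated using a reference parameter $K_r\ge0$. For $\gamma>0$, put $c_\gamma(u):=\min\{1,\max\{0,1-u/\gamma\}\}$. This function is $1/\gamma$-Lipschitz. The loss is

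$$\ell_{\gamma,K_r}(f_{S,K},z):=\frac1{T_z}\sum_{t=0}^{T_z-1}c_\gamma\Big(f_{S,K_r}(r^+_{z,t})-f_{S,K_r}(r^-_{z,t})\Big),$$

taken to be $0$ if there are no steps.

Throughout, $z_0\sim\mathcal D$ is a test example independent of $S$. Write $\mathrm{TrueErr}_\gamma$ for the expectation of the loss over $z_0$, and $\mathrm{EmpErr}_\gamma$ for its average over $z_1,\dots,z_m$. The true error $\mathrm{TrueErr}$ is defined like $\mathrm{TrueErr}_\gamma$, with $\mathbb 1_{[u\le0]}$ in place of $c_\gamma(u)$. Hence $\mathrm{TrueErr}\le\mathrm{TrueErr}_\gamma$. Finally, set

$$\mathcal A:=\{a\in A:P(a\subseteq z_0)>0\},\qquad p_{\min A}:=\min_{a\in\mathcal A}P(a\subseteq z_0),\qquad \kappa:=|K_r-K|\,\frac m{m+K}.$$

### 3.2 Generalization Analysis for All $m$

Both theorems below hold for both prediction problems, for all $K,K_r\ge0$, $\gamma>0$ and $0<\delta<1$.

**Theorem 1** *(Large Sample Bound; RLKM, Theorem 3)* *With probability at least $1-\delta$,*

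$$\mathrm{TrueErr}\le\mathrm{EmpErr}_\gamma+\sqrt{\frac1\delta\left[\frac1{2m}+6\beta\right]},$$

*where $\beta=\beta_0+\mathcal O(1/m^2)$ and*

$$\beta_0:=\frac{2|\mathcal A|}{\gamma}\left[\frac1{(m-1)p_{\min A}+K}+\frac{\kappa}{(m-1)p_{\min A}+K_r}\right].$$

If a denominator vanishes, $\beta_0$ is read as $+\infty$. Theorem 1 will follow, with remainder zero, from a stronger statement.

**Theorem 2** *(Finite Sample Bound)* *For every $m\ge1$,*

$$\mathbb E\big[(\mathrm{TrueErr}_\gamma-\mathrm{EmpErr}_\gamma)^2\big]\le V:=\frac1{4m}+\frac{|\mathcal A|}{\gamma}\left[\frac8{m+K}+\frac{12\kappa}{m+K_r}\right].$$

*Consequently, $\mathrm{TrueErr}\le\mathrm{EmpErr}_\gamma+\sqrt{V/\delta}$ with probability at least $1-\delta$.*

**Note 1** *(on rare itemsets):* When $K=K_r=0$, the term $12|\mathcal A|/(\gamma(m-1)p_{\min A})$ in Theorem 1 is replaced by $8|\mathcal A|/(\gamma m)$. A single very rare itemset can make the first quantity useless, but it counts like any other itemset in the second. Since $|\mathcal A|\le|A|$, Theorem 2 also gives a bound that can be computed without knowing $\mathcal D$.

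## 4. Proofs

The proof counts reciprocal supports (Lemma 3), bounds changes in the loss by those reciprocals (Lemma 4), and expands a square (Lemma 5).

Let $S^{/i}$ be $S$ with $z_i$ deleted. Let $L_S$ be the loss when the reference parameter equals $K$:

$$L_S(z):=\frac1{T_z}\sum_{t=0}^{T_z-1}c_\gamma\Big(\max_{R^+_{z,t}}f_{S,K}-\max_{R^-_{z,t}}f_{S,K}\Big).$$

It does not depend on how ties are broken. Let

$$\sigma(z):=\min\{\#a:\ a\in A,\ a\subseteq z,\ \#a\ge1\}$$

be the smallest positive support of an allowed itemset in $z$. The minimum exists because $\#\varnothing=m$.

**Lemma 3** *(Counting Reciprocal Supports)* *For $\lambda\ge0$ and $1\le i\le m$,*

$$\mathbb E\,\frac1{\sigma(z_i)+\lambda}\le\frac{|\mathcal A|}{m+\lambda}\qquad\text{and}\qquad\mathbb E\,\frac1{\sigma(z_0)+\lambda}\le\frac{2|\mathcal A|}{m+\lambda}.$$

**Proof** Almost surely, every allowed itemset that occurs in $S$ belongs to $\mathcal A$. An itemset $a$ lies in exactly $\#a\le m$ training examples, so

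$$\sum_{i=1}^m\frac1{\sigma(z_i)+\lambda}\le\sum_{i=1}^m\ \sum_{a\in\mathcal A,\ a\subseteq z_i}\frac1{\#a+\lambda}=\sum_{a\in\mathcal A,\ \#a\ge1}\frac{\#a}{\#a+\lambda}\le\frac{|\mathcal A|\,m}{m+\lambda}.$$

The $m$ terms on the left have the same expectation, which gives the first bound.

For the second, add $z_0$ to the training set, and let $\sigma'$ denote $\sigma$ for the enlarged set. Then $\sigma'(z_0)\le\sigma(z_0)+1\le2\sigma(z_0)$, so $1/(\sigma(z_0)+\lambda)\le2/(\sigma'(z_0)+\lambda)$. Now apply the first bound with $m+1$ examples. ■

**Lemma 4** *(Changes in the Loss)* *For every $S$, every example $z$, and $1\le i\le m$,*

$$\text{(I)}\quad|L_S(z)-L_{S^{/i}}(z)|\le\frac{2/\gamma}{\sigma(z_i)+K},\qquad\quad\text{(II)}\quad|\ell_{\gamma,K_r}(f_{S,K},z)-L_S(z)|\le\frac{2\kappa/\gamma}{\sigma(z)+K_r}.$$

**Proof** (I) Consider a rule $r=(a\to b)$ with $a\in A$. If $a\not\subseteq z_i$, deleting $z_i$ leaves its score unchanged. If $a\subseteq z_i$, then $\#a\ge\sigma(z_i)\ge1$ and

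$$(\#a+K)\,f_{S,K}(r)=(\#a-1+K)\,f_{S^{/i},K}(r)+e,$$

where $e\in\{0,1\}$ indicates whether $z_i$ has $b$. Scores lie in $[0,1]$, so

$$|f_{S,K}(r)-f_{S^{/i},K}(r)|=\frac{|e-f_{S^{/i},K}(r)|}{\#a+K}\le\frac1{\sigma(z_i)+K}.$$

Each of the two maxima in $L_S(z)$ therefore moves by at most this amount. Apply the Lipschitz bound for $c_\gamma$ and average over $t$.

(II) Let $r=(a\to b)$ be one of $r^\pm_{z,t}$, so that $a\subseteq z$. If $\#a=0$, its score is $0$ under both parameters. Otherwise $\#a\ge\sigma(z)$ and $f_{S,K}(r)\le m/(m+K)$, so

$$|f_{S,K_r}(r)-f_{S,K}(r)|=f_{S,K}(r)\,\frac{|K_r-K|}{\#a+K_r}\le\frac\kappa{\sigma(z)+K_r}.$$

The values $f_{S,K}(r^\pm_{z,t})$ are the two maxima in $L_S(z)$. Again apply the Lipschitz bound and average over $t$. ■

For a function $h$ from examples to $[0,1]$, possibly depending on $S$, write

$$\mathrm{Gap}(h):=\mathbb E_{z_0}h(z_0)-\frac1m\sum_{i=1}^mh(z_i).$$

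**Lemma 5** *(Second Moment)* *Let $\Delta_i:=\max_z|L_S(z)-L_{S^{/i}}(z)|$. Then*

$$\mathbb E\big[\mathrm{Gap}(L_S)^2\big]\le\frac1{4m}+\frac4m\sum_{i=1}^m\mathbb E\,\Delta_i .$$

**Proof** Put $g(z):=\mathbb E_{z_0}L_S(z_0)-L_S(z)$, and define $g_i$ in the same way from $S^{/i}$. These functions take values in $[-1,1]$, and $|g-g_i|\le2\Delta_i$ everywhere. Hence

$$\mathrm{Gap}(L_S)^2=\frac1{m^2}\sum_{i,j=1}^mg(z_i)g(z_j)\le\frac1{m^2}\sum_{i,j=1}^m\big[g_i(z_i)g_i(z_j)+4\Delta_i\big].$$

Condition on $S^{/i}$. Then $g_i(z_i)$ has mean zero and ranges in an interval of length one, so its variance is at most $1/4$. For $j\ne i$, the value $g_i(z_j)$ is fixed. Thus $\mathbb E[g_i(z_i)g_i(z_j)]$ is zero for $j\ne i$ and at most $1/4$ for $j=i$. ■

**Proof** *(Of Theorem 2)* Let $u:=\mathrm{TrueErr}_\gamma-\mathrm{EmpErr}_\gamma=\mathrm{Gap}(\ell_{\gamma,K_r}(f_{S,K},\cdot))$ and $v:=\mathrm{Gap}(L_S)$. Lemma 5, Lemma 4(I), and Lemma 3 with $\lambda=K$ give

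$$\mathbb E\,v^2\le\frac1{4m}+\frac{8|\mathcal A|}{\gamma(m+K)}.$$

Lemma 4(II) and Lemma 3 with $\lambda=K_r$ give

$$\mathbb E|u-v|\le\frac{2\kappa}\gamma\,\mathbb E\left[\frac1{\sigma(z_0)+K_r}+\frac1m\sum_{i=1}^m\frac1{\sigma(z_i)+K_r}\right]\le\frac{6\kappa|\mathcal A|}{\gamma(m+K_r)}.$$

Since $u,v\in[-1,1]$, we have $u^2\le v^2+2|u-v|$, and so $\mathbb E\,u^2\le V$. By Markov's inequality, $|u|\le\sqrt{V/\delta}$ with probability at least $1-\delta$. The last claim follows from $\mathrm{TrueErr}\le\mathrm{TrueErr}_\gamma$. ■

**Proof** *(Of Theorem 1)* Since $(m-1)p_{\min A}\le m$, a term-by-term comparison gives $V\le\frac1{4m}+6\beta_0$. Theorem 2 therefore yields the bound with $\beta=\beta_0$. The unused $\frac1{4m}$ would also absorb any negative $\mathcal O(1/m^2)$ remainder once $m$ is large. ■

**Note 2** *(on counting the empty itemset):* Theorem 1 also follows if $\varnothing$ is left out of $\mathcal A$, provided $\mathcal A$ remains nonempty. In Lemma 3, the empty itemset is needed only for an example that contains no other allowed itemset, an event of probability at most $1-p_{\min A}$. The lemma and Theorem 2 then hold with $|\mathcal A|+1-p_{\min A}\le|\mathcal A|/p_{\min A}$ in place of $|\mathcal A|$. It remains to use $\frac1{p(m+\lambda)}=\frac1{(m-1)p+\lambda}+\mathcal O(1/m^2)$ with $p=p_{\min A}$.

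## 5. Related Works

**Association Rules**

The framework, the algorithm, the loss and Theorem 1 are due to RLKM. Their work also has a conference version (Rudin et al., 2011) and a journal version (Rudin et al., 2013). The numbering and comparisons here are based on the 2012 text, and I know of no proof of the theorem by a different route.

Lemma 4 builds on their calculations. The sensitivity $1/(\#a+K)$ appears in their Lemma 12, the identity relating $K$ to $K_r$ in the proof of their Lemma 11, and the Lipschitz step in their Lemma 13. They then sum reciprocal supports over all of $\mathcal A$, whether or not an itemset occurs in the deleted basket. That step introduces $p_{\min A}$ and requires their Lemmas 14, 17 and 18. Handling the deletion and the change of parameter together also produces products of reciprocals, which need a further expansion. Restricting the sum to the deleted basket and separating the two changes removes both difficulties.

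**Algorithmic Stability**

Bounding a second moment by deleting examples goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979), and was developed by Bousquet and Elisseeff (2002). Feldman and Vondrák (2018) and Bousquet et al. (2020) work with correlations of centered losses. Lemma 5 is an easy case of this known method and is not claimed as new. One deletion suffices in its proof because Lemma 4(I) controls the loss at all examples at once.

The sharper bounds for uniformly stable algorithms, such as those of Nguyen-Cung and Nguyen (2026), do not directly give Theorem 1, because the worst-case effect of a deletion need not decay with $m$. For example, take classification with $K=K_r=0$, $\gamma=1$, $A=\{\varnothing,a\}$ and equally many labels of each sign. If $z_1$ is the only example containing $a$, then deleting it raises its own loss from $1/2$ to $1$.

**Leave-One-Out Counting**

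The cancellation in Lemma 3 is familiar from partitioning estimates, where the probability of a cell offsets the reciprocal of its count (Györfi et al., 2002, Chapter 4). Here the cells are replaced by overlapping itemsets. Proving a deterministic bound on the sum over all deletions and then using symmetry is the leave-one-out method of Vapnik and Chervonenkis (1974). Feldman et al. (2026) use stability under deletion in a related way, to estimate the missing mass and the probabilities of other data-dependent events.

## 6. Conclusion

The large sample guarantee for the adjusted confidence algorithm follows from one count. An itemset with small support is sensitive to each basket that contains it, but few baskets do, so each itemset contributes at most $1/(m+K)$ to the average sensitivity of the scores. This gives an elementary proof at every sample size, and shows that the probability of the rarest itemset is not needed in the bound.
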